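\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}

\title{The Stable Stepsize Range of Dual D-BFGS\\ on Quadratic Consensus Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how large a constant stepsize the synchronous dual D-BFGS method of Eisen, Mokhtari, and Ribeiro can take. We keep their rule of skipping a local update when its curvature test fails. We call a tuning stable if it converges on all $\mu$-strongly concave quadratic problems from all initial matrices with eigenvalues at least $\gamma$, where $\gamma\le1/\mu$ is the regularization constant of the update. On complete graphs we find the exact stability threshold. It does not depend on $\gamma$, and it tends to $2$ as the method's second regularization constant tends to zero. On every other connected graph, stability requires a stepsize below $22\gamma\mu$ when both constants are small, even for scalar averaging. This is tight up to a factor that depends only on the maximum degree. As a consequence, on such a graph no stable tuning improves on the linear worst case dependence of dual gradient descent on the condition number. For a class of graphs that includes all irregular graphs of diameter at least five and the network of the original experiments, and for small $\gamma$, we also prove divergence from the identity initialization. It occurs on an open set of quadratic problems of bounded condition number, for all stepsizes between a constant multiple of $\gamma$ and $2$.
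\end{abstract}

\section{Introduction}\label{sec_intro}

In consensus optimization, node $i$ of a connected network holds a strongly concave function $f_i:\reals^p\to\reals$, and the $n$ nodes communicate along links in order to compute
\begin{equation}\label{eq_problem}
\tilde x^*:=\operatorname*{argmax}_{\tilde x\in\reals^p}\ \sum_{i=1}^n f_i(\tilde x).
\end{equation}
Dual gradient descent \cite{rabbat} does this in a number of iterations proportional to the condition number. To reduce that dependence, Eisen, Mokhtari, and Ribeiro \cite{source} proposed dual D-BFGS, in which each node runs the regularized BFGS update of \cite{res} on the multipliers of its neighborhood. The method has two regularization constants $\gamma$ and $\Gamma$, both meant to be small. For $\mu$-strongly concave $f_i$, the convergence theorem in \cite{source} requires a stepsize
\begin{equation}\label{eq_source_step}
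\epsilon<\frac{\Gamma\mu}{n(\Gamma+n/\gamma)^2}.
\end{equation}
A quasi-Newton direction is meant to be used with a stepsize near one, so \eqref{eq_source_step} discards the benefit of a good curvature estimate. The goal of this paper is to determine how much of this restriction belongs to the method and how much to its analysis.

The analysis behind \eqref{eq_source_step} uses only uniform eigenvalue bounds on the quasi-Newton matrices. Such bounds also underlie the extended study of D-BFGS in \cite{journal} and later decentralized quasi-Newton methods \cite{zhang,wang}. In centralized optimization they miss an essential feature: BFGS corrects a bad matrix, and on quadratics it needs no line search to do so \cite{bdm,guo}. Known divergence examples do not tell whether D-BFGS inherits this feature. They concern, for instance, centralized BFGS on nonconvex functions \cite{mascarenhas}, first order decentralized methods without Lipschitz local gradients \cite{hong}, and gradient tracking with many local steps \cite{wu}. We know of no earlier converse to \eqref{eq_source_step} that follows the actual D-BFGS matrix recursion. We work with quadratics, so that a failure cannot be attributed to a changing Hessian.

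We first state the method and define stability as convergence on all quadratic problems from all admissible initial matrices (Section \ref{sec_formulation}). For $\gamma\mu\le1$, we show that D-BFGS is stable on the complete graph exactly when $\epsilon(1+2n\Gamma/\mu)<2$ (Section \ref{sec_convergence}). If even one link is missing and the regularization is small, stability forces $\epsilon<22\gamma\mu$. The bound given by the elementary descent argument is then optimal up to a function of the maximum degree, and every stable tuning needs a number of iterations proportional to the condition number in the worst case (Section \ref{sec_divergence}). The cause is that the nodes responsible for an overshoot can observe nonpositive curvature on their neighborhoods, so they never update their matrices. On a large class of graphs, D-BFGS enters such a state by itself from the identity initialization (Section \ref{sec_identity}). We evaluate the bounds at the parameters used in \cite{source} (Section \ref{sec_example}) and end with the cases that remain open (Section \ref{sec_conclusions}).

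\section{Problem Formulation}\label{sec_formulation}

Let $\G$ be a connected symmetric graph with $n\ge2$ nodes and no self-loops. Each link appears as two directed edges $(i,j)$ and $(j,i)$. Let $N_i$ consist of node $i$ and its neighbors, let $\nu_i:=|N_i|$, and let $d$ be the maximum degree. The indicator vector of a node or a set of nodes $S$ is $\one_S$. Norms are Euclidean or spectral. The local functions are
\begin{equation}\label{eq_quadratic}
f_i(x_i)=-\tfrac12(x_i-b_i)^TF_i^{-1}(x_i-b_i),\quad 0\prec F_i\preceq I/\mu .
\end{equation}
Stack the $b_i$ into $b$ and the $F_i$ into a block diagonal matrix $F$. The case $p=1$, $F=I/\mu$ is the \emph{averaging problem}.

Define $A$ by $(Ax)_{ij}=x_i-x_j$. Then $(A^T\lambda)_i$ is the sum of $\lambda_{ij}-\lambda_{ji}$ over the neighbors $j$ of $i$. The matrix $A^TA$ is twice the graph Laplacian in each coordinate, so $4\le\|A\|^2\le4d$, with $\|A\|^2=2n$ on the complete graph. Dualizing the constraint $Ax=0$ gives the Lagrangian maximizer and the dual function
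\begin{equation}
x(\lambda)=b+FA^T\lambda,\qquad h(\lambda)=\lambda^TAb+\tfrac12\lambda^TQ\lambda,
\end{equation}
where $Q:=AFA^T$. The dual gradient is $g(\lambda)=Ax(\lambda)$. The function $h$ attains its minimum $h^*$ at some $\lambda^*$, and $x^*:=x(\lambda^*)$ consists of $n$ copies of $\tilde x^*$. Since $Q$ and $A^T$ have the same kernel, $g(\lambda)\to0$ if and only if $x(\lambda)\to x^*$.

\subsection{Decentralized BFGS}

The \emph{block} $\lambda_i$ of node $i$ collects the multipliers $\lambda_{ij}$ of its outgoing edges. Let $R_i$ restrict a dual vector to the blocks of the nodes in $N_i$, and let $D$ be the diagonal matrix equal to $1/\nu_i$ on block $i$. Then $\sum_iR_i^TR_i=D^{-1}$. Node $i$ stores a symmetric matrix $B^i(t)$. Writing $g(t)=g(\lambda(t))$ and $x(t)=x(\lambda(t))$, Algorithm 1 of \cite{source} with constant stepsize $\epsilon>0$ is
\begin{align}
\lambda(t+1)&=\lambda(t)+v(t),\quad v(t):=-\epsilon M(t)g(t),\label{eq_step}\\
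M(t)&:=H(t)+\Gamma I,\quad H(t):=\sum_iR_i^TB^i(t)^{-1}R_i.\nonumber
\end{align}
Let $r(t):=g(t+1)-g(t)=Qv(t)$. Node $i$ forms the pair $s=R_iDv(t)$, $y=R_ir(t)$ and checks the curvature test
\begin{equation}\label{eq_test}
s^Ty>\gamma\|s\|^2 .
\end{equation}
If the test holds, the node \emph{accepts} the pair. With $B=B^i(t)$ and $\tilde y=y-\gamma s$, it sets
\begin{equation}\label{eq_update}
B^i(t+1)=B-\frac{Bss^TB}{s^TBs}+\frac{\tilde y\tilde y^T}{\tilde y^Ts}+\gamma I .
\end{equation}
Otherwise it \emph{skips} and keeps $B^i(t+1)=B^i(t)$, as prescribed in \cite[Remark 2]{source}. Both \eqref{eq_test} and \eqref{eq_update} are unchanged if $s$ and $y$ are multiplied by a common nonzero scalar. An accepted update satisfies $B^i(t+1)\succeq\gamma I$ and the local secant condition
\begin{equation}\label{eq_secant}
B^i(t+1)^{-1}R_ir(t)=R_iDv(t).
\end{equation}

Throughout, $\gamma,\Gamma>0$. Initial matrices are \emph{admissible} if $B^i(0)\succeq\gamma I$, which is all that the analysis in \cite{source} needs from them. In that case, for all $t$,
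\begin{equation}\label{eq_bounds}
\Gamma I\preceq M(t)\preceq\Delta I,\qquad \Delta:=\Gamma+(d+1)/\gamma .
\end{equation}
For given $\G$ and $\mu$, the tuning $(\epsilon,\gamma,\Gamma)$ is \emph{stable} if $x(t)\to x^*$ for every $p$, every problem \eqref{eq_quadratic}, every $\lambda(0)$, and all admissible initial matrices.

\begin{remark}\label{rem_scaling}
Replacing $(F,\lambda,B^i,\gamma,\Gamma)$ by $(\mu F,\lambda/\mu,\mu B^i,\mu\gamma,\Gamma/\mu)$ leaves the sequence $x(t)$ unchanged. We may therefore take $\mu=1$ in proofs.
\end{remark}

\section{Convergence Analysis}\label{sec_convergence}

In this section we give one sufficient and one necessary condition for stability on an arbitrary graph, and show that the necessary one is exact on complete graphs. The sufficient condition is the standard descent argument \cite{bertsekas}, written in the metric of $M(t)$.

\begin{lemma}\label{lem_descent}
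Suppose that for some $\zeta<2/\epsilon$ and all large $t$,
\begin{equation}\label{eq_descent}
v(t)^TQv(t)\le\zeta\,v(t)^TM(t)^{-1}v(t).
\end{equation}
Then $x(t)\to x^*$. In particular, every tuning with $\epsilon\Delta<\mu/(2d)$ is stable.
\end{lemma}

\begin{IEEEproof}
One step changes $h$ by $-\epsilon^{-1}v^TM^{-1}v+\frac12v^TQv$, and $v^TM^{-1}v\ge\epsilon^2\Gamma\|g\|^2$. As $h$ is bounded below, \eqref{eq_descent} implies $\sum_t\|g(t)\|^2<\infty$. By \eqref{eq_bounds} and $\|Q\|\le4d/\mu$, inequality \eqref{eq_descent} always holds with $\zeta=4d\Delta/\mu$.
\end{IEEEproof}

For converse results we use trajectories that stay on a line. Along them, the secant condition determines all that we need to know about the matrices.

\begin{lemma}\label{lem_line}
Consider the averaging problem with $\mu=1$, $\lambda(0)=0$, and $b=A^Tu\ne0$ for some dual vector $u$. Let $g:=Ab$. Call node $i$ \emph{active} if $s=R_iDu$ and $y=R_ig$ satisfy \eqref{eq_test}. Suppose that $M(0)g=Ku$ for a scalar $K$, and that
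\begin{equation}\label{eq_active}
B^i(0)^{-1}R_ig=R_iDu\quad\text{for every active }i.
\end{equation}
Then $x^*=0$ and $x(t)=(1-\epsilon K)^tb$ for all $t$.
\end{lemma}

\begin{IEEEproof}
The entries of $b$ sum to zero, so $x^*=0$. Suppose that $x(t)=\rho b$ and $B^i(t)^{-1}R_ig=B^i(0)^{-1}R_ig$ for all $i$. Then $v(t)=-\epsilon\rho Ku$ and $r(t)=-\epsilon\rho Kg$, so $x(t+1)=(1-\epsilon K)\rho b$. Only active nodes can accept. When one does, \eqref{eq_secant} and \eqref{eq_active} show that $B^i(t+1)^{-1}R_ig$ keeps its value. The claim follows by induction.
\end{IEEEproof}

\begin{lemma}\label{lem_necessary}
If $\gamma\mu\le1$, a stable tuning on any graph satisfies $\epsilon(1+\Gamma\|A\|^2/\mu)<2$.
\end{lemma}

\begin{IEEEproof}
Take $\mu=1$ and $L=\|A\|^2$. Let $u$ be an eigenvector of $AA^T$ with eigenvalue $L$, so that $g=Lu$. The matrices $B^i(0)=L\,R_iD^{-1}R_i^T$ are admissible and satisfy \eqref{eq_active} at all nodes. Hence $H(0)g=u$, and Lemma \ref{lem_line} applies with $K=1+\Gamma L$.
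\end{IEEEproof}

For small $\gamma$ the conditions in Lemmas \ref{lem_descent} and \ref{lem_necessary} are far apart. On complete graphs the second one is exact. The proof uses the classical projection form of BFGS on quadratics \cite{bdm,guo}. What must be added is a treatment of the two regularizations, of skipped updates, and of the singular matrix $Q$.

\begin{theorem}\label{thm_complete}
Consider D-BFGS \eqref{eq_step}--\eqref{eq_update} on the complete graph with $\gamma\mu\le1$. The tuning $(\epsilon,\gamma,\Gamma)$ is stable if and only if
\begin{equation}\label{eq_complete}
\epsilon\,(1+2n\Gamma/\mu)<2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Necessity is Lemma \ref{lem_necessary}. For sufficiency let $L=2n/\mu\ge\|Q\|$. All nodes form the same pair $s=v/n$, $y=r$, so they accept or skip together.

At a skipped step, $v^TQv\le(\gamma/n)\|v\|^2$. Since $\Delta=\Gamma+n/\gamma$, this gives $\Delta\,v^TQv\le(1+\Gamma L)\|v\|^2$. Thus \eqref{eq_descent} holds with $\zeta=1+\Gamma L$.

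At an accepted step, the Cauchy--Schwarz inequality gives, for every $w$,
\[
\frac{(y^Tw)^2}{y^Ts}=\frac{(\tilde y^Tw+\gamma s^Tw)^2}{\tilde y^Ts+\gamma\|s\|^2}
\le\frac{(\tilde y^Tw)^2}{\tilde y^Ts}+\gamma\|w\|^2 .
\]
So \eqref{eq_update} dominates the ordinary BFGS update of $B^i(t)$ with the pair $(s,y)$. Inverting, using the inverse BFGS formula \cite{nocedal}, and summing over the nodes, we obtain
\[
H(t+1)\preceq\Big(I-\frac{vr^T}{r^Tv}\Big)H(t)\Big(I-\frac{rv^T}{r^Tv}\Big)+\frac{vv^T}{r^Tv}.
\]
Set $\bar H=Q^{1/2}HQ^{1/2}$, $z=Q^{1/2}v/\|Q^{1/2}v\|$, and $\Pi=I-zz^T$. The last inequality implies $\bar H(t+1)\preceq\Pi\bar H(t)\Pi+zz^T$.

Define $Y(0)=\bar H(0)$, with $Y(t+1)=\Pi Y(t)\Pi$ at accepted steps and $Y(t+1)=Y(t)$ otherwise. By induction $Y(t)\succeq0$ and $\bar H(t)\preceq I+Y(t)$. An accepted step lowers the trace of $Y$ by $\theta_t:=z^TY(t)z\ge0$, so these numbers are summable. At such a step,
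\[
r^TMr\le(1+\theta_t+\Gamma L)\,r^Tv .
\]
Combining this with $(r^Tv)^2\le(v^TM^{-1}v)(r^TMr)$ yields \eqref{eq_descent} with $\zeta=1+\Gamma L+\theta_t$. Under \eqref{eq_complete}, Lemma \ref{lem_descent} applies.
\end{IEEEproof}

Theorem \ref{thm_complete} shows that on the complete graph D-BFGS corrects itself. If $\Gamma<\mu/(2n)$, the unit stepsize is stable however small $\gamma$ is.

\section{Divergence Analysis}\label{sec_divergence}

We now show that this self-correction fails on every other graph. The next lemma reduces the task to finding a step that is generated by a set $P$ of nodes, none of which observes positive curvature along it.

\begin{lemma}\label{lem_certificate}
Let $\mu=1$, $p=1$, $\gamma\Gamma\le1$, and $c>0$. Let $P$ be a nonempty set of nodes and, for $i\in P$, let $u^i$ be a dual vector supported on the blocks of $N_i$. Put $u=\sum_{i\in P}u^i$, $g=AA^Tu$, and $\xi=\gamma\|u\|+2\gamma\Gamma\|g\|$. Suppose that $g$ is supported on the blocks of $\bigcup_{i\in P}N_i$ and that, for all $i\in P$,
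\begin{align}
\sum_{l\in N_i}g_l^Tu_l/\nu_l&\le0,\label{eq_blind}\\
c\,g^Tu^i-\xi\|g\|&>(c\|u^i\|+\xi)^2 .\label{eq_gain}
\end{align}
Then there are admissible initial matrices, independent of $\epsilon$, for which Lemma \ref{lem_line} applies with $K=c/\gamma$.
\end{lemma}

\begin{IEEEproof}
For any pair satisfying \eqref{eq_test}, the matrix $B(s,y):=\gamma I+\tilde y\tilde y^T/(\tilde y^Ts)$ is admissible and maps $s$ to $y$. By \eqref{eq_blind}, no node of $P$ is active. Give each active node $j$ the matrix $B(R_jDu,R_jg)$, so that \eqref{eq_active} holds. Give each inactive node $j\notin P$ the admissible matrix $\Gamma^{-1}R_jD^{-1}R_j^T$. Define
\[
e:=\Gamma g+\sum_{j\notin P}R_j^TB^j(0)^{-1}R_jg .
\]
Block $l$ of $e$ equals $\pi_lu_l+\Gamma(1+\pi_l')g_l$ for some $\pi_l,\pi'_l\in[0,1]$. Hence $\gamma\|e\|\le\xi$, and $e$ is supported on the blocks of $\bigcup_{i\in P}N_i$. Assign each of these blocks to one $i\in P$ whose neighborhood contains it. This writes $e=\sum_{i\in P}e^i$ with $\gamma\|e^i\|\le\xi$.

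Let $w^i=cu^i-\gamma e^i$. Condition \eqref{eq_gain} gives $g^Tw^i>\|w^i\|^2$, which is \eqref{eq_test} for the pair $(R_iw^i/\gamma,R_ig)$. In particular $A^Tu\neq0$. Give node $i\in P$ the matrix $B(R_iw^i/\gamma,R_ig)$. Then $M(0)g=e+\sum_{i\in P}w^i/\gamma=(c/\gamma)u$.
\end{IEEEproof}

\begin{theorem}\label{thm_incomplete}
For each $d$ there is $\delta_d>0$ with the following property. Let $\G$ be connected and not complete, with maximum degree $d$, and let $\gamma\mu\le\delta_d$ and $\gamma\Gamma\le\delta_d$. There are an averaging problem with $x^*=0\ne x(0)$ and admissible initial matrices such that, for every $\epsilon$, D-BFGS generates
\begin{equation}\label{eq_orbit}
x(t)=\Big(1-\frac{c\,\epsilon}{\gamma\mu}\Big)^tx(0),\qquad c=\frac1{11}.
\end{equation}
In particular, no stepsize $\epsilon\ge22\gamma\mu$ is stable. Whenever $d+1$ is a multiple of $3$, there are arbitrarily large $d$-regular graphs on which the same holds with $c=(d+1)^2/54$.
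\end{theorem}

\begin{IEEEproof}
Take $\mu=1$. We exhibit vectors that satisfy the support conditions of Lemma \ref{lem_certificate}, inequality \eqref{eq_blind}, and
\begin{equation}\label{eq_strict}
g^Tu^i=1,\qquad\|u^i\|^2<1/c\qquad(i\in P).
\end{equation}
Then \eqref{eq_gain} holds for small $\xi$. For given $d$, the norms of $g$, $u$, and $u^i$ below take finitely many values, so a single $\delta_d\le1$ suffices. In each case $A^Tu$ is supported on $P$, which gives the support condition on $g$. Entries not specified are zero.

\emph{Case 1: some edge $(i,k)$ has $\nu_i\le\frac45\nu_k$.} Let $P=\{i,k\}$ and $u^i=u^k=u/2$, where
\[
u_{ki}=\frac{\nu_k}{\nu_k-\nu_i}\le5,\qquad u_{ik}=\frac{\nu_i}{\nu_k-\nu_i}\le4 .
\]
Then $A^Tu=\one_k-\one_i$, $g_{ki}=2$, and $g_{ik}=-2$. Both sums in \eqref{eq_blind} equal $2u_{ki}/\nu_k-2u_{ik}/\nu_i=0$. Also $g^Tu/2=1$ and $\|u/2\|^2\le41/4<11$.

\emph{Case 2: there is no such edge.} As $\G$ is connected and not complete, it has nonadjacent nodes $i,j$ with a common neighbor $k$. Let $P=\{i,j\}$ and $\sigma=\nu_i+\nu_j-\nu_k$. We have $\nu_k-\nu_j<\nu_k/5<\nu_i/4$, so $\sigma>\frac34\nu_i$, and likewise $\sigma>\frac34\nu_j$. Thus $\alpha_i:=2\nu_i/\sigma$ and $\alpha_j:=2\nu_j/\sigma$ lie in $(0,8/3)$. Set
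\[
u^i_{ik}=\alpha_i,\quad u^i_{ki}=\alpha_i-1,\quad u^j_{jk}=-\alpha_j,\quad u^j_{kj}=1-\alpha_j .
\]
Then $A^Tu=\one_i-\one_j$, so $g_{ik}=g_{kj}=1$ and $g_{ki}=g_{jk}=-1$. The only nonzero block products are
\[
g_i^Tu_i=\frac{2\nu_i}{\sigma},\qquad g_j^Tu_j=\frac{2\nu_j}{\sigma},\qquad g_k^Tu_k=-\frac{2\nu_k}{\sigma}.
\]
Since $i$ and $j$ are not adjacent, both sums in \eqref{eq_blind} vanish. Finally $g^Tu^i=1$ and $\|u^i\|^2<89/9<11$, and the same holds for $j$.

\emph{Dependence on the degree.} Take a cycle of length at least four. Replace each node by a clique of size $q$ and join consecutive cliques completely, so that $d+1=3q$. Let $V_1,V_2,V_3$ be consecutive cliques and $P=V_1\cup V_3$. Let $U^1$ equal $2/q$ on the edges from $V_1$ to $V_2$ and $1/q$ on their reversals. Let $U^3$ equal $-2/q$ on the edges from $V_3$ to $V_2$ and $-1/q$ on their reversals. Put $u^i=U^1/q$ for $i\in V_1$ and $u^i=U^3/q$ for $i\in V_3$. Then $A^Tu=\one_{V_1}-\one_{V_3}$. The product $g_l^Tu_l$ is $2$ on $V_1\cup V_3$, is $-2$ on $V_2$, and is zero elsewhere, which gives \eqref{eq_blind}. Moreover $g^Tu^i=1$ and $\|u^i\|^2=5/q^2$. Hence \eqref{eq_strict} holds with $c=q^2/6$.
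\end{IEEEproof}

When $\gamma\Gamma\le1$, Lemma \ref{lem_descent} allows every $\epsilon<\gamma\mu/(2(d+1)^2)$. For small regularization, the last graphs in Theorem \ref{thm_incomplete} exclude $\epsilon\ge108\gamma\mu/(d+1)^2$. As a bound in terms of $\gamma$, $\mu$, and $d$, Lemma \ref{lem_descent} is therefore optimal up to an absolute constant. The following corollary covers each individual graph and all values of $\Gamma$.

\begin{corollary}\label{cor_threshold}
For each $d$ there is $C_d$ such that, on every connected graph of maximum degree $d$ that is not complete, and for $\gamma\mu\le1$,
\begin{equation}\label{eq_threshold}
\epsilon\Delta<\frac{\mu}{2d}\ \Longrightarrow\ \text{stable}\ \Longrightarrow\ \epsilon\Delta<C_d\,\mu .
\end{equation}
\end{corollary}

\begin{IEEEproof}
The first implication is Lemma \ref{lem_descent}. Take $\mu=1$ and a stable tuning. Lemma \ref{lem_necessary} gives $\epsilon<2$ and $\epsilon\Gamma<1/2$. If $\gamma>\delta_d$ or $\gamma\Gamma>\delta_d$, it follows that $\epsilon/\gamma<2/\delta_d$. Otherwise $\epsilon/\gamma<22$ by Theorem \ref{thm_incomplete}. Take $C_d=\frac12+(d+1)\max\{22,2/\delta_d\}$.
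\end{IEEEproof}

A stepsize this small limits the progress along flat directions, no matter how well their curvature has been estimated.

\begin{corollary}\label{cor_complexity}
In the setting of Corollary \ref{cor_threshold}, let $\kappa>8dC_d$ and take any stable tuning, possibly depending on $\kappa$. Let $F_i=\operatorname{diag}(1/\mu,1/(\kappa\mu))$ for all $i$, and let each $b_i$ have first coordinate zero. Starting from $\lambda(0)=0$ and $B^i(0)=\beta I$ with any $\beta\ge\gamma$,
\begin{equation}
h(\lambda(t))-h^*\ge\Big(1-\frac{8dC_d}{\kappa}\Big)^t\big(h(\lambda(0))-h^*\big).
\end{equation}
\end{corollary}

\begin{IEEEproof}
By induction, all gradients and steps lie in the second coordinate and no matrix couples the two coordinates. There $Q$ has norm at most $4d/(\kappa\mu)$, so $\|g\|^2\le8d(h-h^*)/(\kappa\mu)$. By convexity one step lowers $h$ by at most $-g^Tv\le\epsilon\Delta\|g\|^2$. Now use \eqref{eq_threshold}.
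\end{IEEEproof}

On a fixed graph that is not complete, each digit of accuracy thus costs $\Omega(\kappa)$ iterations, which is the order of dual gradient descent. On the complete graph the same problem is easy. There $g(0)$ is an eigenvector of $Q$ with eigenvalue $2n/(\kappa\mu)$. With the stable tuning $\epsilon=1$, $\gamma=1/(\kappa\mu)$, $\Gamma=\mu/(4n)$, every nonzero pair is accepted, and \eqref{eq_secant} gives $g(t+1)=-g(t)/(2\kappa)$ for $t\ge1$.

\begin{remark}
The proof of Theorem \ref{thm_incomplete} uses the test \eqref{eq_test}, the skip rule, and the secant condition \eqref{eq_secant}. It does not use the formula \eqref{eq_update}. Replacing BFGS by another local secant update therefore leaves the trajectory \eqref{eq_orbit} unchanged.
\end{remark}

\subsection{Identity initialization}\label{sec_identity}

Theorem \ref{thm_incomplete} chooses the initial matrices and follows an exactly invariant line. We next show that neither is needed on the following graphs.

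\begin{assumption}\label{ass_graph}
The connected graph $\G$ satisfies one of two conditions.
\begin{itemize}
\item[(I)] It is not regular and has diameter at least five.
\item[(R)] It is regular and contains a shortest path $k_{-4},\dots,k_4$ such that $k_0$ has a neighbor, other than $k_{-1}$ and $k_1$, that is adjacent to both of them or to neither.
\end{itemize}
\end{assumption}

Condition (R) holds for all triangle-free regular graphs of degree at least three and diameter at least eight. It also holds for the network in the experiments of \cite{source}, the $4$-regular ring on the integers modulo $50$ in which nodes that differ by $1$ or $2$ are adjacent. There one takes the path $-8,-6,-4,-2,0,1,3,5,7$ and the neighbor $-1$.

The invariant line is replaced by a trapping region. When $Q$ is close to rank one, the gradient variations in that region are nearly parallel. The secant condition then controls the nodes outside $P$, whichever of their updates are accepted.

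\begin{lemma}\label{lem_trap}
Let $Q=Laa^T+E$ with $L>0$ and $\|a\|=1$. For a set of nodes $P$ and $0<\sigma\le1$, let $\K_\sigma$ be the set of vectors $w$ with $\|w\|\ge\sigma$ and
\[
a^Tw\ge\sigma\|w\|,\qquad(R_ia)^TR_iDw\le-\sigma\|w\|\quad(i\in P).
\]
Put $\delta=\sigma^2/(4n+3)$ and assume
\begin{equation}\label{eq_trap_params}
\|E\|\le\delta L,\quad\gamma\le\delta L,\quad\gamma\Gamma\le\delta,\quad\epsilon L\ge\frac{2\gamma}{\sigma\delta}.
\end{equation}
Suppose that the following hold at $t=1$.
\begin{itemize}
\item[(a)] The closed ball of radius $\sigma$ about $\gamma\sum_{i\in P}R_i^TB^i(t)^{-1}R_ia$ lies in $\K_\sigma$.
\item[(b)] $\gamma\|B^j(t)^{-1}R_ja\|\le2\delta/\sigma$ for all $j\notin P$.
\item[(c)] The step $v(t)$ is a nonzero multiple of a vector in $\K_\sigma$, and $\|g(t)\|\le\delta L\|v(t)\|$.
\end{itemize}
Then, for all $t\ge1$, the nodes of $P$ skip and $\|v(t+1)\|\ge2\|v(t)\|$.
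\end{lemma}

\begin{IEEEproof}
We show that (a)--(c) pass from $t$ to $t+1$. Write $v=v(t)$ and $\rho=La^Tv$, so that $r(t)=\rho a+Ev$ and $|\rho|\ge\sigma L\|v\|$. For $i\in P$,
\[
(R_ir(t))^TR_iDv\le(-\sigma^2+\delta)L\|v\|^2<0 .
\]
These nodes skip, and (a) persists. If $j\notin P$ skips, its bound in (b) persists. If it accepts, then \eqref{eq_secant} and $B^j(t+1)\succeq\gamma I$ give
\[
\gamma\|B^j(t+1)^{-1}R_ja\|\le\frac{\gamma\|v\|+\|Ev\|}{|\rho|}\le\frac{2\delta}{\sigma}.
\]

Next, $g(t+1)=g(t)+r(t)=\rho(a+e)$ with $\|e\|\le2\delta/\sigma\le1$. Let $w=\gamma M(t+1)(a+e)$. Since $\gamma\|M(t+1)\|\le n+1$, the distance from $w$ to the center of the ball in (a) is at most
\[
n\frac{2\delta}{\sigma}+\delta+(n+1)\frac{2\delta}{\sigma}\le\sigma .
\]
Hence $w\in\K_\sigma$. The next step is $v(t+1)=-(\epsilon\rho/\gamma)w$, and
\[
\delta L\|v(t+1)\|\ge\frac{\delta L\sigma\epsilon}{\gamma}|\rho|\ge2|\rho|\ge\|g(t+1)\| .
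\]
This proves (c). It also gives $\|v(t+1)\|\ge(2\sigma/\delta)\|v\|\ge2\|v\|$.
\end{IEEEproof}

\begin{theorem}\label{thm_identity}
Let $\G$ satisfy Assumption \ref{ass_graph}, and fix $\mu,\beta,\Gamma>0$. There are positive constants $C$, $\gamma_0$, and $\kappa$, depending only on $\G,\mu,\beta,\Gamma$, with the following property. For each $\gamma\le\gamma_0$ there is a nonempty open set of problems \eqref{eq_quadratic}, with $p=4$ and $I/(\kappa\mu)\prec F_i\prec I/\mu$, on which D-BFGS started from $\lambda(0)=0$ and $B^i(0)=\beta I$ satisfies
\begin{equation}\label{eq_blowup}
\liminf_{t\to\infty}\,2^{-t}\|x(t)-x^*\|>0\quad\text{for every }\epsilon\in[C\gamma,2].
\end{equation}
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The proof uses data three hops away from a node to place its first curvature estimate just above $\gamma$. That single accepted update gives its inverse matrix an eigenvalue near $1/\gamma$, and Lemma \ref{lem_trap} shows that the node never updates again. The bound $\kappa$ on the condition number does not depend on $\gamma$ or $\epsilon$. Hence any fixed stepsize in $(0,2]$, however small, fails within one fixed class of quadratics once $\gamma$ is small enough.

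\section{Numerical Example}\label{sec_example}

We evaluate the bounds at the values used in the experiments of \cite{source}: $n=50$, $\gamma=10^{-2}$, $\Gamma=10^{-3}$, and $\mu=0.1$, the smallest local curvature allowed there. Condition \eqref{eq_source_step} permits stepsizes up to about $8\times10^{-14}$. On the $4$-regular ring, Lemma \ref{lem_descent} raises this to about $2.5\times10^{-5}$. On the complete graph, Theorem \ref{thm_complete} gives the exact threshold $1$.

The stepsize $\epsilon=10^{-2}$ that is used on the ring in \cite{source} is not stable. After the scaling of Remark \ref{rem_scaling} we have $\gamma=10^{-3}$ and $\Gamma=10^{-2}$. Case 2 in the proof of Theorem \ref{thm_incomplete} gives $(u_{ik},u_{ki},u_{kj},u_{jk})=(2,1,-1,-2)$. Split this vector instead as
\[
u^i=(2,\tfrac12,-\tfrac12,0),\qquad u^j=(0,\tfrac12,-\tfrac12,-2).
\]
Both parts have inner product $1$ with $g$ and squared norm $4.5$. Also $\|u\|=\sqrt{10}$ and $\|g\|=4$, so $\xi<0.00325$. For $c=0.203$, the left side of \eqref{eq_gain} exceeds $0.190$ and the right side is below $0.189$. Lemma \ref{lem_certificate} then provides admissible initial matrices for which an averaging problem yields $x(t)=(-1.03)^tx(0)$. This is consistent with the convergent runs reported in \cite{source}, but no theorem valid for all admissible initial matrices can cover their tuning.

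\section{Conclusions}\label{sec_conclusions}

We determined the stable constant stepsizes of synchronous dual D-BFGS on quadratic problems with $\gamma\mu\le1$, exactly on complete graphs and up to a function of the maximum degree on all other connected graphs. On complete graphs the range is independent of $\gamma$. On the others it shrinks in proportion to $\gamma$, and stable tunings retain the worst case condition number dependence of dual gradient descent.

Divergence from the identity initialization was proved under Assumption \ref{ass_graph}, which excludes cycles and graphs of small diameter. The open set in Theorem \ref{thm_identity} may be thin, so we make no claim about typical data. The examples of Section \ref{sec_divergence} rely on the skip rule of \cite{source}. They do not settle the stable range under other safeguards, such as damping or resetting, or along runs in which every node passes every curvature test.

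\appendices
\section{Proof of Theorem \ref{thm_identity}}

Take $\mu=1$. We first select a node $k$ and one or two \emph{anchors}. In case (I), choose an edge $(i,k)$ with $\nu_i<\nu_k$ and let $i$ be the only anchor. In case (R), let $k=k_0$ and let the anchors be $k_{-1}$ and $k_1$.

For each anchor $i$ there are adjacent nodes $i_2,i_3$ at distances two and three from $i$, both at distance at least three from the other anchor if there is one. In case (I) they exist because the diameter is at least five, and in case (R) they are the last two nodes at the corresponding end of the path. Let $P$ be the set of nodes $j$ such that $N_j=N_i$ for some anchor $i$. Such a node forms the same pairs and matrices as its anchor.

\emph{Step 1: the first pairs.} Let $W=\beta^{-1}D^{-1}+\Gamma I$ and $S=DW$. These matrices are positive scalars $W_l$ and $S_l$ on block $l$. The first step is $v(0)=-\epsilon WAb$. Up to the common factor $-\epsilon$, the first pair at node $j$ is
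\[
s_j=R_jSAb,\qquad y_j=R_jQWAb .
\]
Put $\chi_j=s_j^Ty_j$. When $F$ is diagonal, $\chi_j$ is a sum over the $p$ coordinates. A coordinate in which $b$ has entries $z\in\reals^n$ and $F$ has entries $\phi\in\reals^n$ contributes
\begin{equation}\label{eq_chi}
\Phi_j(z,\phi)=\sum_l\phi_l\,(\Lap_jz)_l\,(\Lap z)_l .
\end{equation}
Here $\Lap=A^TWA$ and $\Lap_j=A^TR_j^TR_jSA$, taken with $p=1$, are weighted Laplacians. On the link $\{l,l'\}$ their weights are $W_l+W_{l'}$ and $S_l\one_{N_j}(l)+S_{l'}\one_{N_j}(l')$, respectively.

\emph{Step 2: the unstable direction.} Let $\eta\in(0,1/4)$ be chosen below. We take $F$ diagonal. Its entry for the first coordinate of node $k$ is $1/2$, its other entries in the first three coordinates are $\eta$, and its entries in the fourth coordinate will lie in $(\eta,2\eta)$. Let $L$ be the degree of $k$, and let $a$ be the unit vector $-A\one_k/\sqrt{2L}$, placed in the first coordinate. Then
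\[
Q=Laa^T+E,\qquad\|E\|\le8d\eta .
\]

Assign one of the coordinates two and three to each anchor $i$, and let $b$ equal $\one_{i_2}+\theta_i\one_{i_3}$ there, with $\theta_i\in\reals$ free. Let $b$ be zero in an unassigned coordinate among these two and, for now, in the fourth. For $j\in P$ we have $R_jA\one_{i_3}=0$, so $R_jAb$ and $s_j$ depend neither on $\theta$ nor on $F$.

In the first coordinate, let $b$ vanish except at the neighbors of $k$. Define the block products $\omega_l=a_l^T(Ab)_l$. At a neighbor $l$ of $k$, $\omega_l$ is the first coordinate of $b_l$ divided by $\sqrt{2L}$, so these values can be chosen freely. Their sum is $\omega_k$, and all other $\omega_l$ vanish. Define
\[
Z=\sum_{j\in P}\frac{R_j^Ts_js_j^TR_j}{\|s_j\|^2}
\]
and the open cone
\[
\K=\{w:\ a^Tw>0,\ (R_ja)^TR_jDw<0\text{ for }j\in P\}.
\]
We choose the $\omega_l$ so that $s_j\neq0$ for $j\in P$ and
\begin{equation}\label{eq_cone}
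Za\in\K,\qquad ZAb\in\K .
\end{equation}
Neighbors of $k$ not mentioned below have $\omega_l=0$.

In case (I), $k$ has a neighbor outside $N_i$, because $\nu_k>\nu_i$. Using that neighbor and $i$, we can prescribe $\omega_i$ and $\omega_k$ independently. Choose $S_i\omega_i=-1$ and $1<S_k\omega_k<\nu_k/\nu_i$. The vector $w=R_i^Ts_i$ then satisfies
\begin{align*}
a^Tw&=S_k\omega_k-1>0,\\
(R_ia)^TR_iDw&=S_k\omega_k/\nu_k-1/\nu_i<0 .
\end{align*}
Also $s_i^TR_iAb>0$, since $S$ is positive. Both vectors in \eqref{eq_cone} are therefore positive multiples of $w\in\K$.

In case (R), call the anchors $i$ and $j$. Both $S$ and $D$ are multiples of the identity. Put $\omega_i=\omega_j=1+\alpha$ with $\alpha>0$, and let $o$ be the additional neighbor of $k$ in Assumption \ref{ass_graph}. The sum of $\omega_l$ over $N_i\cap N_j$ is $2(1+\alpha)+\omega_o$ or $2(1+\alpha)+2\omega_o$. Choose $\omega_o$ to make it $-1$. The sums over $N_i$ and over $N_j$ then both equal $\alpha$. For $w=t_iR_i^Ts_i+t_jR_j^Ts_j$ with $t_i,t_j>0$, the three quantities that define $\K$ are positive multiples of
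\[
\alpha(t_i+t_j),\qquad\alpha t_i-t_j,\qquad\alpha t_j-t_i .
\]
So $w\in\K$ if $\alpha<t_i/t_j<1/\alpha$. Both vectors in \eqref{eq_cone} have this form. Let $n_i$ and $n_j$ count the nodes of $P$ with neighborhoods $N_i$ and $N_j$. The ratio $t_i/t_j$ is $n_i/n_j$ for $ZAb$, and it is $n_i\|s_j\|^2/(n_j\|s_i\|^2)$ for $Za$. These ratios have finite positive limits as $\alpha\to0$, so \eqref{eq_cone} holds for small $\alpha$.

In either case, fix $\sigma\in(0,1]$ such that the closed balls of radius $3\sigma$ about $Za$ and $ZAb$ lie in $\K_\sigma$. This choice does not involve $\eta$ or $\theta$. Let $\delta$ be as in Lemma \ref{lem_trap}, and fix $\eta$ with $8d\eta<\delta L$.

\emph{Step 3: tuning the first curvatures.} We arrange that
\begin{equation}\label{eq_tuned}
\chi_j=0\quad(j\in P),\qquad\chi_j\ne0\quad(j\notin P).
\end{equation}
Let $i$ be an anchor. The coordinate assigned to the other anchor contributes nothing to $\chi_i$. In its own coordinate, $\Lap_i\one_{i_3}=0$ and
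\[
\Lap_i\one_{i_2}=\sum_{l\in N_i\cap N_{i_2}}S_l(\one_{i_2}-\one_l).
\]
The vector $\Lap\one_{i_3}$ vanishes on $N_i$ and equals $-(W_{i_2}+W_{i_3})$ at $i_2$. By \eqref{eq_chi}, $\chi_i$ is affine in $\theta_i$ with nonzero slope
\[
-\eta\,(W_{i_2}+W_{i_3})\sum_{l\in N_i\cap N_{i_2}}S_l .
\]

Now give the fourth coordinate the data $\sqrt\tau z$, where $\tau\ge0$, and the entries $\phi\in(\eta,2\eta)^n$ of $F$. This adds $\tau\Phi_j(z,\phi)$ to each $\chi_j$. The equations $\chi_i=0$ at the anchors determine $\theta$ as an affine function of $\tau$, and its value at $\tau=0$ does not depend on $(z,\phi)$. After this substitution, $\chi_j$ is a polynomial in $\tau$ whose derivative at zero is
\begin{equation}\label{eq_derivative}
\Phi_j(z,\phi)-\sum_{i\text{ anchor}}c_{ji}\,\Phi_i(z,\phi),
\end{equation}
with numbers $c_{ji}$ that do not depend on $(z,\phi)$.

We claim that for $j\notin P$ the polynomial \eqref{eq_derivative} in $(z,\phi)$ is not identically zero. Suppose that it is. No linear form $(\Lap z)_l$ vanishes identically, so comparing coefficients of $\phi_l$ in \eqref{eq_chi} gives $\Lap_j=\sum_ic_{ji}\Lap_i$. Comparing link weights, the function
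\[
\psi(l)=S_l\Big(\one_{N_j}(l)-\sum_ic_{ji}\one_{N_i}(l)\Big)
\]
satisfies $\psi(l)+\psi(l')=0$ on every link. The adjacent nodes $i_2,i_3$ lie in no anchor's neighborhood, so $\psi$ is nonnegative at both and hence zero there. By connectivity $\psi=0$, that is, $\one_{N_j}=\sum_ic_{ji}\one_{N_i}$. In case (I) this gives $j\in P$. In case (R), evaluation at the two anchors and at $k$ shows that both coefficients and their sum lie in $\{0,1\}$. As $N_j$ is nonempty, exactly one coefficient is $1$, and again $j\in P$. This proves the claim.

Choose $(z,\phi)$ at which the finitely many polynomials \eqref{eq_derivative} with $j\notin P$ are all nonzero. Then \eqref{eq_tuned} holds for all small $\tau>0$. Fix such a $\tau$, small enough that $Za$ and $ZAb$ move by less than $\sigma$. Call the resulting problem $(F^\circ,b^\circ)$ and its matrix $Z^\circ$. They depend on neither $\gamma$ nor $\epsilon$.

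\emph{Step 4: the first update.} Let $\mathcal U_\gamma$ be the set of all $(F,b)$, with $F$ symmetric and block diagonal, that lie at distance less than $\sqrt\gamma$ from $(F^\circ,b^\circ)$ and satisfy
\begin{equation}\label{eq_window}
\gamma\|s_j\|^2<\chi_j<(\gamma+\gamma^2)\|s_j\|^2\qquad(j\in P).
\end{equation}
This set is open. It is nonempty for small $\gamma$, because a change of order $\gamma$ in $\theta$ achieves \eqref{eq_window}. For small $\gamma$ its members satisfy $(\eta/2)I\prec F\prec I$ and $\|Q-Laa^T\|\le\delta L$, so we take $\kappa=2/\eta$. Below, $\gamma\le\beta$, and all limits and bounds as $\gamma\to0$ are uniform over $\mathcal U_\gamma$ and $\epsilon\in(0,2]$. By \eqref{eq_tuned} and Step 2, all $s_j$ are nonzero. Write $\hat s_j=s_j/\|s_j\|$ and $\Pi_j=I-\hat s_j\hat s_j^T$.

Let $j\notin P$. If $\chi_j<0$ at $(F^\circ,b^\circ)$, the node skips for small $\gamma$. If $\chi_j>0$ there, it accepts, and $B^j(1)$ tends to the value of $\beta\Pi_j+y_jy_j^T/\chi_j$ at $(F^\circ,b^\circ)$, which is positive definite. In both cases $B^j(1)^{-1}$ stays bounded.

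Let $j\in P$. The node accepts by \eqref{eq_window}, and $B^j(1)\succeq\beta\Pi_j+\gamma I$. Hence $X_j:=\gamma B^j(1)^{-1}$ satisfies
\[
0\preceq X_j\preceq\hat s_j\hat s_j^T+(\gamma/\beta)\Pi_j .
\]
The Cauchy--Schwarz inequality, the secant condition, and \eqref{eq_window} give
\[
\hat s_j^TX_j\hat s_j\ge\frac{\gamma}{\hat s_j^TB^j(1)\hat s_j}=\frac{\gamma\|s_j\|^2}{\chi_j}>\frac1{1+\gamma}.
\]
The positive semidefinite matrix $\hat s_j\hat s_j^T+(\gamma/\beta)\Pi_j-X_j$ therefore has trace $O(\gamma)$. It follows that
\begin{equation}\label{eq_limit}
\gamma\sum_{j\in P}R_j^TB^j(1)^{-1}R_j\to Z^\circ .
\end{equation}

\emph{Step 5: entering the trap.} Conditions (a) and (b) of Lemma \ref{lem_trap} hold for small $\gamma$, by \eqref{eq_limit} and the bounds for $j\notin P$. Since $\epsilon\le2$, the gradient $g(1)=Ab+r(0)$ has norm at most a constant $C_0$. For $j\in P$, the vector $B^j(1)^{-1}R_jr(0)=R_jDv(0)$ is bounded as well. Therefore
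\[
\gamma M(1)g(1)\to Z^\circ Ab^\circ .
\]
For small $\gamma$ we thus have $v(1)=-(\epsilon/\gamma)w$ with $w\in\K_\sigma$, and so $\|v(1)\|\ge\sigma\epsilon/\gamma$.

Set $C=\max\{2,C_0\}/(\sigma\delta L)$, and choose $\gamma_0\le2/C$ small enough for all the preceding statements and for $\gamma_0\le\min\{\delta L,\delta/\Gamma\}$. If $\gamma\le\gamma_0$ and $\epsilon\in[C\gamma,2]$, then (c) and \eqref{eq_trap_params} hold throughout $\mathcal U_\gamma$. Lemma \ref{lem_trap} gives $\|v(t)\|\ge2^{t-1}\|v(1)\|$. Since $\|v(t)\|\le\epsilon\Delta\|A\|\,\|x(t)-x^*\|$, we obtain \eqref{eq_blowup}. \hfill$\blacksquare$

\end{document}
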